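# Sharp limits on serving several transformed loss functions with one prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**: Transforming both arguments of the squared error or expectile loss function by a function $g$ changes the optimal prediction. We determine exactly how close one prediction can come to being optimal for several increasing transformations. A possibly randomized prediction can always be found whose risk under the $i$th transformation is at most $1+\lambda_i$ times the minimum if and only if certain explicit polynomials are nonnegative. For two transformations, the condition is $\lambda_1\lambda_2\ge 1/4$, and it is necessary already for the logarithm and the identity. For $k$ transformations, the best common factor is $2-1/k$. We then show that these factors can be approached by learning from data. Given $M$ models and $n$ observations, one aggregated model comes within a factor $2+\varepsilon$ of the best model under every monotone transformation into $[0,1]$, up to a remainder of order $\log(Mn)/n$. Neither the constant 2 nor the order of the remainder can be improved.

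**Keywords**: aggregation; consistent loss function; expectile; lower bound; mean–median inequality; variable transformation.

## 1. Introduction

A predictive model is often judged on several scales. A streamflow simulation, for instance, may be scored on raw flows, which emphasize floods, and on logarithmic flows, which emphasize droughts. Tyralis and Papacharalampous [1] identified what each such score rewards. If $S$ is the squared error or expectile loss function and $g$ is a bijection, then $S(g(z),g(y))$ is strictly consistent for the $g$-transformed expectation or the $g$-transformed expectile.

These functionals depend on $g$. The authors of [1] conclude that the loss function should be fixed beforehand, and they question the evaluation of one model by several competing metrics. Their theory guarantees optimality under the chosen transformation and gives no guarantee under any other. In their Table 2, however, each of three fitted models is within 19% of the best under all three transformations considered.

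This raises the question of how far the guarantee of [1] can be extended from one transformation to several. The functionals of [1] do not provide such an extension. We show that each of them can be worse than optimal by an arbitrarily large factor on the raw or the logarithmic scale (Proposition 1). Other predictions do much better, and we find their exact limit. There are two contributions:

a. Characterization of all attainable guarantees: Theorem 1 gives a necessary and sufficient condition for any collection of approximation factors to be simultaneously attainable. It applies at every expectile level. The lower bounds use only power transformations and two-point distributions.

b. Optimal aggregation: Theorems 2 and 3 show that the same factors are the optimal leading constants when a model is learned from data. They also give the optimal order of the remainder when the transformation is chosen after training.

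Section 2 discusses earlier work, and Section 3 fixes the notation. Section 4 states the characterization and its special cases. Section 5 applies it to regression. Sections 6 and 7 discuss and summarize the results. The proofs are in the appendices.

## 2. Literature review

Consistent loss functions are surveyed in [2]. In hydrology, the conflict between transformations has been documented empirically [3], and simulations calibrated on raw and logarithmic flows have been combined to obtain a compromise [4].

The closest theoretical result is the inequality of Hotelling and Solomons [5], by which a median is within one standard deviation of the mean. Medians commute with monotone maps, so a median has at most twice the optimal risk under every monotone transformation of the squared error. The inequality has been extended to other quantiles [6] and refined for a fixed sample size [7]. An independent copy of the outcome also attains the factor 2, which underlies Cover's analysis of nearest neighbor regression [8]. The upper bound 2 for the squared error and a known distribution is therefore classical. To our knowledge, the factor $2-1/k$ and the full set of attainable trade-offs are new. Work on distances between quasi-arithmetic means (e.g., [9]) compares the functionals themselves, and not their risks.

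Omniprediction ([10], [11]) obtains near-optimal performance for many loss functions by converting a common output into a different prediction for each loss function. No conversion is needed when all loss functions elicit the same functional, as for quantiles [12]. In our problem the functionals differ and the same prediction is scored by all loss functions, so a multiplicative cost is unavoidable.

For a single squared error loss function, the optimal remainder in model selection aggregation is of order $(\log M)/n$ [13]. Our Lemma 2 combines three known tools: the minimax approach to multiobjective learning [14], the multiplicative update of [15], and online-to-batch conversion as used in multi-group learning [16]. The coupon collector argument in Theorem 3(b) is adapted from [17]. The new step in Theorem 2(b) reduces all monotone transformations to polynomially many quantile conditions.

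## 3. Notation and theory of transformed loss functions

### 3.1 Transformed expectiles

As in [1], random variables are underlined. Let $I\subseteq\mathbb R$ be an interval. A *transformation* is a continuous, strictly increasing function $g:I\to\mathbb R$. Fix $\tau\in(0,1)$, write $t_+=\max(t,0)$ and $t_-=(-t)_+$, and let

$$S(z,y):=\tau(y-z)_+^2+(1-\tau)(z-y)_+^2,\qquad S_g(z,y):=S(g(z),g(y)).\tag{3.1}$$

The function $S$ is the expectile loss function [18]. For $\tau=1/2$ it is half the squared error. In that case decreasing functions are covered too, because $S_{-g}=S_g$.

Let $\underline y$ take values in $I$ and have cumulative distribution function (CDF) $F$. We call $F$ *admissible* for $g$ if it is not a point mass and $\mathbb E[g(\underline y)^2]<\infty$. The risk

$$R_g(z):=\mathbb E[S_g(z,\underline y)]\tag{3.2}$$

is then positive and continuous. Its unique minimizer is the $g$-transformed expectile $T_g(F)$ of [1], which is the solution $z$ of

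$$\tau\,\mathbb E[(g(\underline y)-g(z))_+]=(1-\tau)\,\mathbb E[(g(\underline y)-g(z))_-].\tag{3.3}$$

In particular, $\underline y$ falls on each side of $T_g(F)$ with positive probability. We will use the weighted odds

$$\rho(y):=\frac{(1-\tau)F(y)}{\tau(1-F(y))}\in[0,\infty].\tag{3.4}$$

This function is nondecreasing and right-continuous, and it does not depend on $g$.

### 3.2 Attainable guarantees

A *randomized prediction* is a random variable $\underline z$ in $I$, independent of $\underline y$. If its CDF is $H$, its risk and its *relative excess risk* are

$$R_g(H):=\int R_g(z)\,dH(z),\qquad e_g(H):=\frac{R_g(H)}{R_g(T_g(F))}-1.\tag{3.5}$$

Lower bounds for regression models must allow for randomization. An ordinary model $h(\underline x)$ is a randomized prediction whenever the predictor $\underline x$ is independent of $\underline y$.

**Definition 1**: A finite or infinite family $(\lambda_i)_{i\in J}$ of nonnegative numbers is *attainable* if, for every interval $I$, all transformations $(g_i)_{i\in J}$ and every $F$ admissible for all of them, some $H$ satisfies $e_{g_i}(H)\le\lambda_i$ for all $i\in J$.■

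## 4. One prediction for several transformations

### 4.1 Characterization of attainable guarantees

A natural first attempt is to choose an intermediate transformation, such as the square root, and predict its functional. This gives no finite guarantee.

**Proposition 1**: Let $g$ be any transformation on $(0,\infty)$. The quantity $\max\{e_{\log}(T_g(F)),\,e_{\mathrm{id}}(T_g(F))\}$ is unbounded as $F$ ranges over two-point distributions.■

The following theorem is the main result. It is proved in Appendix B, as are the other statements of Sections 4 and 5.

**Theorem 1**: Let $\tau\in(0,1)$, and let $(\lambda_i)_{i\in J}$ be nonnegative numbers.

a. The family is attainable if and only if

$$\lambda_{i_1}-\theta+\lambda_{i_2}\theta^2-\theta^3+\cdots-\theta^{2m-3}+\lambda_{i_m}\theta^{2m-2}\ \ge\ 0\tag{4.1}$$

for every $\theta>0$ and every finite sequence $i_1,\dots,i_m$ of distinct indices.

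b. If (4.1) fails, there is a counterexample in which $I=[0,1]$, $F$ is supported on $\{0,1\}$, and $g_i(t)=t^{a_i}$ with $0<a_i\le1$.

c. The family is attainable by nonrandomized predictions if and only if $\lambda_i\lambda_j\ge1$ for all $i\ne j$.■

The conditions do not involve $\tau$. For finite $J$, the prediction constructed in the proof depends on the transformations only through the numbers $T_{g_i}(F)$.

### 4.2 Applications to specific families of transformations

**Corollary 1**:

a. A pair $(\lambda_1,\lambda_2)$ is attainable if and only if $\lambda_1\lambda_2\ge1/4$. The condition remains necessary when the transformations are fixed to be the logarithm and the identity on $(0,\infty)$.

b. A common bound $\lambda$ for $k$ transformations is attainable if and only if $\lambda\ge1-1/k$. Thus the optimal common factor is $2-1/k$.

c. Let $0<\lambda\le1/2$. A bound $\lambda$ for one transformation, together with a common bound $\Lambda$ for infinitely many others, is attainable if and only if

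$$\Lambda\ge\lambda+\frac1{4\lambda}.\tag{4.2}$$

■

Taking $\lambda=1/2$ in part (c) strengthens the classical guarantee of the median. One prediction has factor $3/2$ under a chosen transformation and retains the factor 2 under every other transformation for which $F$ is admissible.

**Running example 1.1**: Let $z_i=T_{g_i}(F)$, with $z_1<z_2$, and let $\lambda_1\lambda_2=1/4$. Define

$$H(y)=\begin{cases}0,&y<z_1,\\ \min\{1,\lambda_2\rho(y)\},&z_1\le y<z_2,\\ 1,&y\ge z_2.\end{cases}\tag{4.3}$$

Since $\lambda_1/\rho+\lambda_2\rho\ge1$, Lemma 1 in Appendix A gives $e_{g_1}(H)\le\lambda_1$ and $e_{g_2}(H)\le\lambda_2$. For the squared error on logarithmic and raw values, this prediction lies between the geometric and the arithmetic mean. An excess of 50% on both scales can always be achieved. Requiring 10% on one scale raises the best guarantee on the other to 250%.■

*4.2.1 A mean–median inequality for monotone curves*

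Let $\tau=1/2$. Summing the bounds of Corollary 1(b) and averaging over $H$ shows that some $z\in I$ satisfies

$$\sum_{i=1}^k\big(g_i(z)-\mathbb E[g_i(\underline y)]\big)^2\le\Big(1-\frac1k\Big)\sum_{i=1}^k\operatorname{Var}[g_i(\underline y)].\tag{4.4}$$

Hence the mean of a distribution on a continuous, coordinatewise increasing curve in $\mathbb R^k$ is within $\sqrt{1-1/k}$ standard deviations of the curve. The example in the proof of Theorem 1(b), with $\theta=1$, shows that the constant is sharp. Applying [5] to each coordinate gives only the constant 1.

*4.2.2 The log-normal family*

The log-normal distributions studied in [1] are far from the worst case. Let $\tau=1/2$, $\log\underline y\sim N(\mu,\sigma^2)$ and $g(t)=t^a$ with $a\neq0$. With $u=\exp(-a^2\sigma^2/2)$, the median has relative excess risk

$$\frac{(\exp(a\mu)-\mathbb E[\underline y^a])^2}{\operatorname{Var}[\underline y^a]}=\frac{u^2(1-u)}{1+u}\le\Big(\frac{\sqrt5-1}{2}\Big)^5<0.091,\tag{4.5}$$

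where the maximum occurs at $u^2+u=1$. On this family, one prediction is within 9.1% of optimal for all powers.

*4.2.3 Nonmonotone bijections*

Remark 1 of [1] allows arbitrary bijections, but Theorem 1 needs monotonicity. Let $\tau=1/2$, let $\underline y=\pm1$ with equal probabilities, and let $g_1(t)=t$ on $\mathbb R$. Let $g_2$ exchange $0$ with $2$, exchange $1/j$ with $j+1$ for each integer $j\ge2$, and equal $1/t$ elsewhere. Then $g_2$ is a Borel bijection, and

$$e_{g_1}(z)+e_{g_2}(z)=z^2+g_2(z)^2\ge2\quad\text{for all }z.\tag{4.6}$$

Two general bijections therefore already force the factor 2, even with randomization.

## 5. Applications to regression

### 5.1 Aggregating fitted models

Let $(\underline x,\underline y)$ have an unknown distribution $P$ on $\mathcal X\times I$. Let $h_1,\dots,h_M:\mathcal X\to I$ be fixed measurable models, for example models fitted under different transformations on separate data. They may all be misspecified.

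A randomized model $Q$ draws $\underline z$ from a distribution $Q(\cdot\mid\underline x)$. In this section we write $R_g(Q)=\mathbb E[S_g(\underline z,\underline y)]$, and likewise for ordinary models. A learning rule maps $n$ independent observations from $P$ to a randomized model $\widehat Q$.

**Theorem 2**: There is an absolute constant $c$ such that the following holds for all $n\ge2$ and $\varepsilon,\delta\in(0,1)$.

a. Let $g_1,\dots,g_k$ be transformations with values in $[0,1]$, and let $(\lambda_1,\dots,\lambda_k)$ satisfy (4.1). There is a learning rule such that, for every $P$, with probability at least $1-\delta$,

$$R_{g_i}(\widehat Q)\le(1+\lambda_i)\Big[(1+\varepsilon)\min_jR_{g_i}(h_j)+\frac{c\log(2kM/\delta)}{\varepsilon n}\Big]\quad\text{for all }i.\tag{5.1}$$

b. There is a learning rule such that, for every $P$, with probability at least $1-\delta$,

$$R_g(\widehat Q)\le(2+\varepsilon)\min_jR_g(h_j)+\frac{c\log(Mn/\delta)}{\varepsilon n}\tag{5.2}$$

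simultaneously for all nondecreasing $g:I\to[0,1]$.■

In part (b), the evaluator may choose $g$ after seeing $\widehat Q$, and no smoothness is required. If the range of $g$ has length $B$, rescaling multiplies the remainder by $B^2$.

**Running example 1.2**: Let flows and predictions lie in a compact positive interval. Suppose that one model has population Nash–Sutcliffe efficiency 0.90 on raw flows and another has 0.90 on logarithmic flows. Apply part (a) with $\tau=\lambda_1=\lambda_2=1/2$. For any level below 0.85 and a large enough sample, a single learned model exceeds that level on both scales with high probability.■

### 5.2 Lower bounds

**Theorem 3**: Let $I=[0,1]$.

a. Suppose that $(\lambda_1,\dots,\lambda_k)$ violates (4.1). There are power transformations $g_i$, constant models $h_1,\dots,h_k$, a distribution $P$ and a number $\omega>0$ such that every randomized model $Q$ satisfies, for some $i$,

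$$R_{g_i}(Q)\ge(1+\lambda_i)\min_jR_{g_i}(h_j)+\omega.\tag{5.3}$$

In particular, no leading constant below 2 is possible in (5.2) with a remainder that tends to zero.

b. There is $c_\tau>0$ with the following property. For all $M,n\ge2$, there are $M$ models on a finite set $\mathcal X$ such that every learning rule fails for some $P$, in the sense that with probability at least $1/7$ some nondecreasing $g:I\to[0,1]$ satisfies

$$\min_jR_g(h_j)=0,\qquad R_g(\widehat Q)\ge c_\tau\min\Big\{1,\frac{\log(Mn)}n\Big\}.\tag{5.4}$$

■

The functions $g$ used in part (b) are pointwise limits of transformations with values in $[0,1]$. By bounded convergence, the remainder is therefore necessary even for continuous, strictly increasing $g$, and for any leading constant.

## 6. Discussion and future outlook

The results measure the cost of departing from the advice of [1] to fix one loss function. In the worst case, the factor is 1 for one transformation, $3/2$ for two, $5/3$ for three, and 2 when nothing is disclosed except monotonicity. Evaluation on several scales thus has a precise benchmark, although no single transformed expectile meets it.

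The learned models are randomized, with finitely many possible predictions. For a nonatomic predictor, any such model can be replaced by a nonrandomized one with the same risks under finitely many bounded loss functions [19]. This replacement depends on $P$, and we have not shown that it can be learned at the same rate.

Two further questions remain open. First, optimizing $\varepsilon$ in (5.2) gives the leading constant exactly 2 with a remainder of order $\sqrt{\log(Mn)/n}$, and we do not know the optimal remainder at that constant. Second, Theorem 1 treats the worst case over transformations. A particular family, such as the powers $1/2,1,2$ used in [1], may admit better guarantees.

## 7. Conclusions

A transformed expectile is optimal for its own transformation but can be arbitrarily poor for another. The guarantees that one prediction can offer for several transformations are exactly those satisfying (4.1). They include the trade-off $\lambda_1\lambda_2=1/4$ and the common factor $2-1/k$. The same constants govern the aggregation of arbitrary models, and the optimal remainder for covering all monotone transformations with a fixed factor above 2 is of order $\log(Mn)/n$.

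## Appendix A Auxiliary lemmas

The first lemma bounds the excess risk by conditions that involve $g$ only through $T_g(F)$. For a nonrandomized prediction and $\tau=1/2$, it reduces to the mean–quantile bound that follows from Cantelli's inequality (see [6]).

**Lemma 1**: Let $F$ be admissible for $g$, and let $A,B\ge0$. Suppose that, for $y\in I$,

$$H(y)\le B\rho(y)\ \text{ if }y<T_g(F),\qquad 1-H(y)\le A/\rho(y)\ \text{ if }y\ge T_g(F).\tag{A.1}$$

Then $e_g(H)\le A+B$.■

**Proof**: Put $\underline w=g(\underline y)-g(T_g(F))$ and $\underline d=g(\underline z)-g(T_g(F))$. Define

$$L(r)=\mathbb E[S(r,\underline w)],\qquad s(r)=(1-\tau)\Pr(\underline w\le r),\qquad t(r)=\tau\Pr(\underline w>r).$$

The function $s$ is nondecreasing, $t$ is nonincreasing, and $s(0),t(0)>0$. The minimal risk is $L(0)=L_++L_-$, where

$$L_+=\tau\mathbb E[\underline w_+^2]=2\int_0^\infty r\,t(r)\,dr,\qquad L_-=(1-\tau)\mathbb E[\underline w_-^2]=2\int_{-\infty}^0|r|\,s(r)\,dr.$$

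By (3.3), the numbers $\int_0^\infty t=\tau\mathbb E[\underline w_+]$ and $\int_{-\infty}^0s=(1-\tau)\mathbb E[\underline w_-]$ have a common value $\mu$. The Cauchy–Schwarz inequality gives

$$\mu^2\le s(0)L_-,\qquad \mu^2\le t(0)L_+.\tag{A.2}$$

Moreover, $L'(r)=2\int_{-\infty}^rs-2\int_r^\infty t=2\int_0^r(s+t)$. By Tonelli's theorem,

$$R_g(H)-L(0)=\int_0^\infty L'(r)\Pr(\underline d>r)\,dr+\int_{-\infty}^0|L'(r)|\Pr(\underline d\le r)\,dr.\tag{A.3}$$

For $r\ge0$, condition (A.1) gives $\Pr(\underline d>r)\le A\,t(r)/s(r)$. (If $g(T_g(F))+r$ is outside the interval $g(I)$, the probability is zero.) Since $s$ is nondecreasing, the first integral in (A.3) is at most

$$2A\int_0^\infty\frac{t(r)}{s(r)}\Big(r\,s(r)+\int_0^rt\Big)dr\le A\Big(L_++\frac{\mu^2}{s(0)}\Big)\le A\,L(0).$$

For $r<0$, we similarly have $\Pr(\underline d\le r)\le B\,s(r)/t(r)$. The second integral is at most

$$2B\int_{-\infty}^0\frac{s(r)}{t(r)}\Big(|r|\,t(r)+\int_r^0s\Big)dr\le B\Big(L_-+\frac{\mu^2}{t(0)}\Big)\le B\,L(0).$$

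Adding the two bounds proves the lemma.■

The second lemma turns guarantees for a known distribution into guarantees for a learned model. It uses the techniques of [14], [15] and [16].

**Lemma 2**: Let $\mathcal Z$ be finite, and let $u_r,v_r:\mathcal X\times\mathcal Z\times\mathcal Z\to[0,1]$, $r=1,\dots,N$, be measurable. Suppose that for each $x$ and each distribution of $\underline y$ on $\mathcal Z$, some independent $\underline z$ in $\mathcal Z$ satisfies $\mathbb E[u_r(x,\underline z,\underline y)]\le\mathbb E[v_r(x,\underline z,\underline y)]$ for all $r$.

Then, for $\varepsilon,\delta\in(0,1)$, there is a learning rule with the following property. Given $n$ independent observations from any distribution on $\mathcal X\times\mathcal Z$, with probability at least $1-\delta$ its output $\widehat Q$ satisfies

$$\mathbb E_{\widehat Q}[u_r]\le(1+\varepsilon)\mathbb E_{\widehat Q}[v_r]+\frac{9\log(N^2/\delta)}{\varepsilon n}\quad\text{for all }r.\tag{A.4}$$

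Here the expectation is over a new observation $(\underline x,\underline y)$ and $\underline z\sim\widehat Q(\cdot\mid\underline x)$.■

**Proof**: Let $\eta=\varepsilon/6$ and $w_{r,1}=1$. At step $t$, the hypothesis and the minimax theorem give, for every $x$, a distribution $Q_t(\cdot\mid x)$ such that

$$\sum_rw_{r,t}\sum_zQ_t(z\mid x)(u_r-v_r)(x,z,y)\le0\quad\text{for all }y\in\mathcal Z.$$

The solutions form a polytope. A vertex can be chosen measurably by trying finitely many linear systems in a fixed order. After observing $(x_t,y_t)$, set

$$d_{r,t}=\sum_zQ_t(z\mid x_t)(u_r-v_r)(x_t,z,y_t),\qquad w_{r,t+1}=w_{r,t}(1+\eta d_{r,t}).$$

The weights are positive and their sum never increases, so $w_{r,n+1}\le N$.

Let $U_{r,t}=\mathbb E_{Q_t}[u_r]$ and $V_{r,t}=\mathbb E_{Q_t}[v_r]$. Given the past, $d_{r,t}$ has mean $U_{r,t}-V_{r,t}$. Its second moment is at most $U_{r,t}+V_{r,t}$, because $d_{r,t}^2\le|d_{r,t}|$. Since $1/(1+a)\le1-a+2a^2$ for $|a|\le1/2$,

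$$\mathbb E\big[(1+\eta d_{r,t})^{-1}\mid\text{past}\big]\le\exp(-\eta D_{r,t}),\qquad D_{r,t}:=(1-2\eta)U_{r,t}-(1+2\eta)V_{r,t}.$$

Thus $\exp(\eta\sum_tD_{r,t})/w_{r,n+1}$ has expectation at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\eta\sum_tD_{r,t}\le\log(N^2/\delta)$ for all $r$.

Take $\widehat Q=n^{-1}\sum_tQ_t$. Then (A.4) follows from $(1+2\eta)/(1-2\eta)\le1+\varepsilon$ and $1/(\eta(1-2\eta))\le9/\varepsilon$.■

## Appendix B Proofs

We first record a computation for two-point distributions. Let $F$ be supported on $y_0<y_1$, with $\rho(y_0)=\theta$. Any $\theta>0$ can be obtained. Moving a prediction to the nearest point of $[y_0,y_1]$ does not increase any risk, so it suffices to consider that interval. With

$$v=\frac{g(z)-g(y_0)}{g(y_1)-g(y_0)}\in[0,1],$$

the risk is proportional to $\theta v^2+(1-v)^2$. It is minimized at $v=1/(1+\theta)$, and

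$$e_g(z)=\psi(v):=\frac{((1+\theta)v-1)^2}{\theta},\qquad\psi(0)=\frac1\theta,\qquad\psi(1)=\theta.\tag{B.1}$$

**Proof of Proposition 1**: Take $y_0=\eta$ and $y_1=1$, and let $\eta\downarrow0$ with $\theta$ fixed. We have $g(T_g(F))=(\theta g(\eta)+g(1))/(1+\theta)$.

If $g(0+)>-\infty$, then $T_g(F)$ has a positive limit. Its value of $v$ under the logarithm tends to 1, so $e_{\log}\to\theta$. If $g(0+)=-\infty$, then $T_g(F)\to0$, so $e_{\mathrm{id}}\to1/\theta$. The claim follows because $\theta$ is arbitrary.■

**Proof of Theorem 1**: We first prove sufficiency in part (a), in four steps. Write $z_i=T_{g_i}(F)$. In the first three steps, $J=\{1,\dots,k\}$ is ordered so that $z_1\le\dots\le z_k$. If $z_1=z_k$, we predict that value. Otherwise, note that $0<\rho(z_1)\le\rho(z_k)<\infty$.

*Step 1: dividing each $\lambda_i$ between the two sides of $z_i$.* For $\theta>0$, define

$$b_0=0,\qquad b_i=\max\Big\{b_{i-1},\ 1-\frac{\lambda_i}\theta+\frac{b_{i-1}}{\theta^2}\Big\}.\tag{B.2}$$

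Each $b_i$ is continuous in $\theta$. By induction, either $b_i=0$ or

$$b_i=\sum_{l=1}^m\Big(1-\frac{\lambda_{i_l}}{\theta}\Big)\theta^{-2(m-l)}$$

for some $i_1<\dots<i_m\le i$. In the latter case, $\theta^{2m-1}(1-b_i)$ equals the left side of (4.1). Hence $0=b_0\le b_1\le\dots\le b_k\le1$. By (B.2), the nonnegative numbers

$$A_i=\theta(1-b_i),\qquad B_i=b_{i-1}/\theta$$

satisfy $A_i+B_i\le\lambda_i$.

*Step 2: choosing $\theta$.* Put $\beta_\theta(y)=b_i$ for $z_i\le y<z_{i+1}$. We claim that some $\theta>0$ satisfies

$$(\beta_\theta(y)-1/2)(\rho(y)-\theta)\ge0\quad\text{for all }y\in[z_1,z_k).\tag{B.3}$$

With $y$ ranging over $[z_1,z_k)$, define the open sets

$$\Theta_-=\{\theta:\ \beta_\theta(y)<1/2\text{ and }\rho(y)>\theta\text{ for some }y\},$$

$$\Theta_+=\{\theta:\ \beta_\theta(y)>1/2\text{ and }\rho(y)<\theta\text{ for some }y\}.$$

They are disjoint, because $\beta_\theta(y)<\beta_\theta(y')$ implies $y<y'$ and hence $\rho(y)\le\rho(y')$. Also, $\rho(z_k)\notin\Theta_-$ and $\rho(z_1)\notin\Theta_+$. By connectedness, the two sets cannot cover $[\rho(z_1),\rho(z_k)]$. Any $\theta$ outside both satisfies (B.3).

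*Step 3: constructing the prediction.* Fix such a $\theta$. Let $H(y)=0$ for $y<z_1$, let $H(y)=1$ for $y\ge z_k$, and let

$$H(y)=\min\{1,\ \beta_\theta(y)\rho(y)/\theta\}\quad\text{for }z_1\le y<z_k.\tag{B.4}$$

This function is nondecreasing and right-continuous, so it is the CDF of a distribution on $[z_1,z_k]$. For $y\in[z_1,z_k)$, write $\beta=\beta_\theta(y)$ and $q=\rho(y)/\theta$. By (B.3),

$$\beta q+\frac{1-\beta}q=\frac12\Big(q+\frac1q\Big)+\Big(\beta-\frac12\Big)\Big(q-\frac1q\Big)\ge1.$$

Consequently $H(y)\le\beta q$ and $1-H(y)\le(1-\beta)/q$.

If $y<z_i$, then $\beta\le b_{i-1}$, so $H(y)\le B_i\rho(y)$. If $y\ge z_i$, then $\beta\ge b_i$, so $1-H(y)\le A_i/\rho(y)$. These two bounds are trivial outside $[z_1,z_k)$. Lemma 1 now gives $e_{g_i}(H)\le A_i+B_i\le\lambda_i$ for every $i$.

*Step 4: infinite families.* Fix $i_0\in J$. The predictions constructed for finite subfamilies containing $i_0$ all satisfy (A.1) for $g_{i_0}$ with $A=B=\lambda_{i_0}$. At a left endpoint not belonging to $I$ we have $\rho\to0$, and at such a right endpoint we have $\rho\to\infty$. These predictions are therefore tight on $I$, and their weak closure is compact by Prokhorov's theorem.

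Each set $\{H:e_{g_i}(H)\le\lambda_i\}$ is weakly closed, because $R_{g_i}(z)$ is continuous and nonnegative. The finite intersection property gives an $H$ in all of them.

*Necessity in part (a), and part (b).* Suppose that (4.1) fails for $\theta$ and $i_1,\dots,i_m$. Take $F$ on $\{0,1\}$ with $\rho(0)=\theta$. For $0<\eta<1$, give $g_{i_l}$ the exponent $\eta^{m-l}$, and give all other transformations the exponent 1.

The values $v_l=g_{i_l}(z)$ satisfy $v_{l+1}=v_l^{1/\eta}$. Let $\eta\downarrow0$, with $z\in[0,1]$ allowed to depend on $\eta$. If $v_l$ has a limit below 1, then $v_{l+1}\to0$. Every limit point of $(v_1,\dots,v_m)$ thus has the form

$$(1,\dots,1,v,0,\dots,0),\qquad0\le v\le1.\tag{B.5}$$

If $v$ is in position $j$, then (B.1) shows that at this point

$$\sum_{l=1}^m\theta^{2l-2}\psi(v_l)\ge\sum_{l<j}\theta^{2l-1}+\sum_{l>j}\theta^{2l-3}=\sum_{l=1}^{m-1}\theta^{2l-1}>\sum_{l=1}^m\theta^{2l-2}\lambda_{i_l}.$$

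By compactness of $[0,1]^m$, there are $\eta>0$ and $\omega_0>0$ such that

$$\sum_{l=1}^m\theta^{2l-2}\big(e_{g_{i_l}}(z)-\lambda_{i_l}\big)\ge\omega_0\quad\text{for all }z\in[0,1].\tag{B.6}$$

Integrating (B.6) with respect to any $H$ shows that one of the required bounds fails.

*Part (c).* If $\lambda_i\lambda_j<1$, choose $\theta$ with $\lambda_i<\theta$ and $\lambda_j<1/\theta$. Use the preceding example with the sequence $i,j$. At every point (B.5), either $\psi(v_1)=\theta$ or $\psi(v_2)=1/\theta$. For small $\eta$, every $z$ therefore violates one of the two bounds.

Conversely, suppose that $\lambda_i\lambda_j\ge1$ for all $i\ne j$. The case of one index is trivial, so we may assume that all $\lambda_i$ are positive. Define

$$K_i=\{z\in I:\ \rho\le\lambda_i\text{ on }[z_i,z)\text{ and }\rho\ge1/\lambda_i\text{ on }[z,z_i)\},$$

where $[a,b)$ is empty for $b\le a$. By monotonicity, right-continuity and the endpoint limits of $\rho$, this is a compact interval containing $z_i$. Lemma 1, with $(A,B)=(\lambda_i,0)$ or $(0,\lambda_i)$, gives $e_{g_i}(z)\le\lambda_i$ on $K_i$.

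For $i\ne j$ with $z_i\le z_j$, let $z$ be the first point of $[z_i,z_j]$ at which $\rho\ge\lambda_i$, or let $z=z_j$ if there is none. Since $\lambda_i\ge1/\lambda_j$, we have $z\in K_i\cap K_j$. Compact intervals that intersect pairwise have a common point, and this point is the required prediction.■

**Proof of Corollary 1**: For part (a), the quadratic $\lambda_1-\theta+\lambda_2\theta^2$ is nonnegative on $(0,\infty)$ exactly when $4\lambda_1\lambda_2\ge1$. For the logarithm and the identity, take $F$ on $\{\eta,1\}$. Then $z=\eta^{1-v_1}$ and $v_2=(z-\eta)/(1-\eta)$. All limit points as $\eta\downarrow0$ have the form (B.5), so the necessity argument applies unchanged.

For the other parts, put $w_l=\theta^{l-1}$. Condition (4.1) becomes

$$\sum_{l=1}^{m-1}w_lw_{l+1}\le\sum_{l=1}^m\lambda_{i_l}w_l^2.\tag{B.7}$$

In part (b), necessity follows from $m=k$ and $\theta=1$. For sufficiency, the sequence $w_l^2$ is convex, so its average is at most $(w_1^2+w_m^2)/2$. Hence, for $m\le k$,

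$$\sum_{l<m}w_lw_{l+1}\le\sum_lw_l^2-\frac{w_1^2+w_m^2}2\le\Big(1-\frac1k\Big)\sum_lw_l^2.$$

In part (c), apply (4.1) to $(\lambda,\Lambda,\dots,\Lambda)$ with $\theta<1$, and let $m\to\infty$. This gives $\Lambda\ge\lambda+(\theta-\lambda)/\theta^2$. Letting $\theta\uparrow2\lambda$ gives (4.2).

Conversely, (4.2) implies $\Lambda\ge1$. Reversing the sequence and replacing $\theta$ by $1/\theta$ preserves (B.7), so we may assume $\theta\le1$. Before the position of the distinguished index, or everywhere if it is absent, use $w_lw_{l+1}\le w_l^2$. From that position on, use $w_lw_{l+1}\le\lambda w_l^2+w_{l+1}^2/(4\lambda)$. Summing gives (B.7).■

**Proof of Theorem 2**: For part (a), partition $[0,1]^k$ into cubes of side $1/n$. Choose one point of $I$ for each cube met by $(g_1,\dots,g_k)$. This gives a finite set $\mathcal Z$ and a measurable map $\pi:I\to\mathcal Z$ with $|g_i\circ\pi-g_i|\le1/n$ for all $i$. Rounding either argument by $\pi$ changes $S_{g_i}$ by at most $2/n$. For $r=(i,j)$, put

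$$u_r=\frac{S_{g_i}(z,y)}{2(1+\lambda_i)},\qquad v_r=\frac{S_{g_i}(h_j(x),y)+2/n}2.$$

The hypothesis of Lemma 2 holds by rounding the prediction of Theorem 1, or by predicting the outcome if its distribution is a point mass. Apply the lemma to the observations $(x_t,\pi(y_t))$. Undoing the rounding of $y$ gives (5.1).

We prove part (b) in three steps. Let $n_0=\lfloor n/2\rfloor$.

*Step 1: a grid suitable for all $g$.* Let $\mathcal Z=\{\zeta_1<\dots<\zeta_K\}$ consist of the values $y_t$ and $h_j(x_t)$ for $t\le n_0$ and $j\le M$. Thus $K\le(M+1)n_0$. Let $\pi$ round down to $\mathcal Z$, with points below $\zeta_1$ sent to $\zeta_1$. Call the components of $I\setminus\mathcal Z$ cells, and set

$$\gamma=\frac{2\log(2(M+1)n_0/\delta)}{n_0}.$$

We claim that, with probability at least $1-\delta/2$, every cell has probability at most $\gamma$ under each of the variables $\underline y,h_1(\underline x),\dots,h_M(\underline x)$.

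To see this, represent one such variable as a nondecreasing function of a uniform variable. A cell of probability above $\gamma$ corresponds to an interval of length above $\gamma$ containing none of the $n_0$ uniform sample points. That interval contains one of the intervals $(l\gamma/2,(l+1)\gamma/2)\subseteq(0,1)$ with $l$ an integer. There are at most $2/\gamma\le n_0$ of these, and each is missed with probability at most $\exp(-n_0\gamma/2)$. A union bound proves the claim.

Fix a grid with this property. The rounding errors $|g-g\circ\pi|$ vanish on $\mathcal Z$, and their suprema over the cells sum to at most 1. Hence each of the $M+1$ variables $\underline w$ satisfies

$$\mathbb E\big[(g(\underline w)-g(\pi(\underline w)))^2\big]\le\gamma$$

for every nondecreasing $g:I\to[0,1]$.

Let $\widetilde R_g$ denote the risk with outcome $\pi(\underline y)$. The function $\sqrt S$ is 1-Lipschitz in each argument, and $(a+b)^2\le(1+\varepsilon)a^2+2b^2/\varepsilon$. Therefore, for every $Q$, $j$ and $g$,

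$$R_g(Q)\le(1+\varepsilon)\widetilde R_g(Q)+\frac{2\gamma}\varepsilon,\qquad\widetilde R_g(\pi\circ h_j)\le(1+\varepsilon)R_g(h_j)+\frac{8\gamma}\varepsilon.\tag{B.8}$$

If $K=1$, predicting $\zeta_1$ gives $\widetilde R_g=0$ and we are done. Assume $K\ge2$.

*Step 2: finitely many quantile conditions.* For $j\le M$ and $p,q<K$, write $h=\pi(h_j(x))$ and

$$C^+=\mathbb 1\{\zeta_p,\zeta_q\in[z,h)\},\qquad C^-=\mathbb 1\{\zeta_p,\zeta_q\in[h,z)\}.$$

Define two pairs of functions by

$$u^+_{jpq}=\tau C^+\mathbb 1\{y>z\},\qquad v^+_{jpq}=(1-\tau)C^+\mathbb 1\{y\le z\},$$

$$u^-_{jpq}=(1-\tau)C^-\mathbb 1\{y<z\},\qquad v^-_{jpq}=\tau C^-\mathbb 1\{y\ge z\}.$$

There are $N\le2MK^2$ pairs. The hypothesis of Lemma 2 holds with $z$ equal to a $\tau$-quantile in $\mathcal Z$, because $C^\pm$ do not depend on $y$. Apply the lemma to the next $n_0$ observations, with outcomes rounded. With probability at least $1-\delta/2$, every pair satisfies

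$$\mathbb E_{\widehat Q}[u]\le(1+\varepsilon)\mathbb E_{\widehat Q}[v]+\kappa,\qquad\kappa=\frac{9\log(2N^2/\delta)}{\varepsilon n_0}.\tag{B.9}$$

*Step 3: passing to an arbitrary $g$.* Fix $g$ and $j$. The increments $d_p=g(\zeta_{p+1})-g(\zeta_p)$ are nonnegative and sum to at most 1. Put

$$u_g=\sum_{p,q}d_pd_q(u^+_{jpq}+u^-_{jpq}),\qquad v_g=\sum_{p,q}d_pd_q(v^+_{jpq}+v^-_{jpq}).$$

By (B.9), $\mathbb E_{\widehat Q}[u_g]\le(1+\varepsilon)\mathbb E_{\widehat Q}[v_g]+2\kappa$. We claim that, for all $z,y,h\in\mathcal Z$,

$$S_g(z,y)\le2S_g(h,y)+2(u_g-v_g),\qquad v_g\le S_g(h,y).\tag{B.10}$$

Suppose that $h\ge z$, and let $\Delta=g(h)-g(z)$. Then $u_g=\tau\Delta^2\mathbb 1\{y>z\}$ and $v_g=(1-\tau)\Delta^2\mathbb 1\{y\le z\}$. If $y>z$, then $v_g=0$ and

$$S_g(z,y)\le\tau\big(\Delta+(g(y)-g(h))_+\big)^2\le2u_g+2S_g(h,y).$$

If $y\le z$, then $u_g=0$ and

$$S_g(h,y)=(1-\tau)\big(\Delta+g(z)-g(y)\big)^2\ge v_g+S_g(z,y).$$

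Both cases give (B.10). The case $h<z$ follows by reversing the order and exchanging $\tau$ with $1-\tau$.

Taking expectations in (B.10) yields $\widetilde R_g(\widehat Q)\le2(1+\varepsilon)\widetilde R_g(\pi\circ h_j)+4\kappa$. Together with (B.8), this gives

$$R_g(\widehat Q)\le2(1+\varepsilon)^3R_g(h_j)+8\kappa+66\gamma/\varepsilon.$$

The events used in Steps 1 and 2 do not depend on $g$ or $j$. Since $2(1+\varepsilon)^3\le2+14\varepsilon$, replacing $\varepsilon$ by $\varepsilon/14$ proves (5.2).■

**Proof of Theorem 3**: For part (a), use the example of Theorem 1(b), with a constant predictor and $h_i=T_{g_i}(F)$. The minimal risks are positive, so integrating (B.6) gives (5.3) with $\omega$ independent of $Q$. The last assertion follows from Corollary 1(b) with $k$ large.

For part (b), let $\tau_0=\min(\tau,1-\tau)$. We give two constructions, repeating models if necessary to obtain $M$ of them. In each, $P$ depends on independent fair bits $\sigma_i$. A probability bound that holds on average over the bits also holds for some fixed choice of them.

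*The term $\log n$.* Put $\mu=(\log n)/(4n)$ and $K=\lfloor1/\mu\rfloor$. Let $\underline x$ take each value $1,\dots,K$ with probability $\mu$, and the value 0 otherwise. Define

$$h_s(x)=\frac{2x+s}{2K+1}\quad(s=0,1),\qquad\underline y=h_{\sigma_{\underline x}}(\underline x).$$

Let $\underline w$ count the points of $\{1,\dots,K\}$ absent from the sample. Then

$$\mathbb E[\underline w]=K(1-\mu)^n\ge\frac{\exp(-2\mu n)}{2\mu}=\frac{2\sqrt n}{\log n}\ge1.$$

Since $1-2\mu\le(1-\mu)^2$, we also have $\mathbb E[\underline w^2]\le\mathbb E[\underline w]+(\mathbb E[\underline w])^2$. By the Cauchy–Schwarz inequality, some point is absent with probability at least $1/2$.

Let $i$ be the first absent point, and let $g(t)=\mathbb 1\{t\ge h_1(i)\}$. Then $R_g(h_{\sigma_i})=0$, and $g(\underline y)=\sigma_i$ when $\underline x=i$. Given the sample and $\widehat Q$, the bit $\sigma_i$ is still fair. With conditional probability at least $1/2$, we therefore have $\widehat Q(g(z)\ne\sigma_i\mid i)\ge1/2$. Thus $R_g(\widehat Q)\ge\tau_0(\log n)/(8n)$ with probability at least $1/4$.

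*The term $\log M$.* This is the standard construction for realizable classification. Put $d=\min\{\lfloor\log_2M\rfloor,n\}$. Let $\underline x$ take each value $1,\dots,d$ with probability $1/(2n)$, and the value 0 otherwise. Fix $\sigma_0=0$ and let $\underline y=\sigma_{\underline x}$. Take the $2^d$ possible bit patterns as models, and let $g(t)=\mathbb 1\{t\ge1/2\}$. One model has zero risk.

Each $i\ge1$ is absent from the sample with probability at least $1/2$. Hence the quantity

$$\frac1d\sum_{i=1}^d\widehat Q(g(z)\ne\sigma_i\mid i)\in[0,1]$$

has expectation at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. On that event, $R_g(\widehat Q)\ge\tau_0d/(16n)$.

Choosing the construction with the larger bound proves (5.4).■
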